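# Homology of a Sampled Manifold from Cell Complexes of Size $2^{O(m)}n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a noise-free $\varepsilon$-sample, with $n$ points, of a smooth compact $m$-manifold $M\subset\mathbb R^d$ without boundary and with reach $\rho$. Dey and Li compute the Betti numbers of $M$ from a pair of geodesic complexes when the sampling radius is at most $81/2000$ of both the reach and the convexity radius. As with other Rips-like complexes, the size bound for the part needed to compute homology is $2^{O(m^2)}n$. We improve both the sampling condition and the size. Given any scale $r$ with $\varepsilon\le r\le0.9\rho$, our algorithm builds a map between two cell complexes with $2^{O(m)}n$ cells whose image in homology is isomorphic to the homology of $M$. The algorithm is randomized but always correct, and it finds all Betti numbers in $2^{O(m)}(dn^2+n^3)$ expected arithmetic operations. The constant in the exponent is absolute but very large, so the gain in size is asymptotic. We also show that a simplicial complex on points of $M$ that carries the fundamental class, and whose simplices have radius at most $0.99\rho$, is larger than our complexes for $r=0.9\rho$ by a factor of at least $m^{m/2}2^{-O(m)}$.

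## 1 Introduction

To infer the homology of an $m$-manifold $M\subset\mathbb R^d$ from $n$ sample points, one builds a finite complex and then does linear algebra. Two quantities decide how good such a method is: how dense the sample must be, and how large the complex becomes. When $d$ is large, both should be independent of $d$.

Chazal and Oudot [8] achieved this with the persistent homology of a pair of Rips complexes. Dey and Li [12] replaced these by the smaller geodesic complexes, which use shortest paths in a neighborhood graph. Their main theorem says that their algorithm Topodata returns the Betti numbers of $M$ whenever its current subsample of the input $\varepsilon$-sample has sampling radius $\varepsilon_i$ with
$$\tfrac{14}{9}\varepsilon\le\varepsilon_i\le\tfrac{81}{2000}\min\{\rho_c,\rho\}.\tag{1}$$
Here $\rho_c$ is the convexity radius and $\rho$ is the reach. They close by asking for still smaller complexes. This theorem is our starting point.

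Sampling conditions have improved since then. Sharpening Niyogi, Smale and Weinberger [19], Attali et al. [2] showed that $\varepsilon\le(2-\sqrt2)\rho$ is the tight condition for a single union of balls around a noise-free sample. The interleavings of Kim et al. [16, Corollary 10 and Lemma 17] imply that a pair of Čech complexes works for $\varepsilon<\frac{\sqrt3}{2}\rho$. Kališnik and Lešnik [15] reach about $0.91\rho$ with ellipsoids, but they need the tangent spaces as additional input.

The dependence of the size on $m$ has been harder to improve. In a Rips-like complex on a net, a vertex has $2^{O(m)}$ neighbors, which gives the bound $2^{O(m^2)}n$ for the $(m+1)$-skeleton. Sparse Rips filtrations [21, 23] and the tangential Delaunay complex [5] have the same quadratic exponent. The work closest to ours is that of Choudhary, Kerber and Raghvendra, who approximate unions of balls by grids. They obtain size $2^{O(d\log d)}n$ for a fixed approximation factor [9], and smaller cubical complexes for a factor that grows with $d$ [10]. These bounds involve the ambient dimension. One can first apply a random projection [14, 22, 17, 3], but the target dimension then contains a term $\log n$, or the logarithm of the volume of $M$. Exponentiating this term destroys the linear dependence on $n$.

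We give complexes of size $2^{O(m)}n$ that compute the homology of a smooth compact manifold without boundary from a noise-free $\varepsilon$-sample, at any given scale $r$ with $\varepsilon\le r\le0.9\rho$ (Theorem 4.1). We know of no earlier bound of the form $2^{o(m^2)}n$ that is independent of $d$. On the scales generated by Topodata, the range of validity contains (1) and does not involve $\rho_c$. If $\varepsilon/r$ is below an absolute constant, there are at most $n$ cells in total, whatever $m$ and $d$ are. Our constants are far too large for practice.

The main new ingredient is a grid whose dimension varies from place to place. Near each point we keep just enough Gaussian coordinates to preserve nearby distances up to a constant factor. A neighborhood needs more than $j$ coordinates with a probability that decays like $24^{-j}$, while using $j$ coordinates costs $11^j$ cells. So the expected cost per point depends only on the local number of points. Grids of different dimensions are joined by mapping cylinders, and distant parts of the data that collide in a grid are kept on separate sheets. Local dimension reduction appears in [1], and random subdivision adapted to intrinsic dimension in [11], in both cases without topological guarantees. We take the use of grids, their coarsening and extra points from [9, 10], and the use of a pair of complexes from [8].

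Section 2 collects the geometry that we need. Section 3 constructs the new complex for an arbitrary finite point set. Section 4 gives the algorithm and the main theorem. Section 5 proves lower bounds on the size of simplicial complexes and on the sampling density.

## 2 Geodesics and offsets

Throughout, $M\subset\mathbb R^d$ is a smooth compact manifold of dimension $m\ge1$ without boundary. It need not be connected. Its geodesic distance is $d_M$, and its reach $\rho$ is its distance to its medial axis. A finite set $P\subset M$ is an *$\varepsilon$-sample* if $d_M(x,P)\le\varepsilon$ for all $x\in M$. It is *tight* if equality holds for some $x$. We write $B(x,t)$ for the closed Euclidean ball, and $X^t$ for the open set of points at Euclidean distance less than $t$ from $X$.

### 2.1 Reach and the geodesic graph

We use the following known facts.

**Proposition 2.1**

(a) *(Federer [13, Theorems 4.8 and 4.18].) The nearest point map $\Pi:M^\rho\to M$ is continuous, and $x-\Pi(x)$ is normal to $M$. On the points within distance $t<\rho$ of $M$, it is Lipschitz with constant $\rho/(\rho-t)$. If $p,y\in M$ and $u$ is a unit normal at $y$, then $|\langle p-y,u\rangle|\le|p-y|^2/(2\rho)$.*

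(b) *(Boissonnat, Lieutier and Wintraecken [6].) If $p,q\in M$ and $|p-q|<2\rho$, then $d_M(p,q)\le2\rho\arcsin\frac{|p-q|}{2\rho}$.*

(c) *([19, Proposition 6.1], [12, Proposition 2.1].) Unit speed geodesics have acceleration at most $1/\rho$, and all sectional curvatures are at least $-2/\rho^2$.*

Let $P$ be an $\varepsilon$-sample with $n$ points, and let $\varepsilon\le r\le0.9\rho$. Unless stated otherwise, we rescale so that
$$r=0.9,\qquad\text{and hence}\qquad\varepsilon\le0.9,\quad\rho\ge1.$$
Put $\eta=10^{-3}$. The set of *landmarks* $L$ is a maximal subset of $P$ with pairwise Euclidean distances at least $\eta$. Let $N=|L|$. By maximality, $M\subset L^{0.901}$.

As in [12], we use a *geodesic graph*. It joins two landmarks when their distance is at most $1.99$. Let $\Lambda_i(p)$ be the set of landmarks reachable from $p$ by at most $i$ edges.

**Lemma 2.1** *For every $p\in L$, $|\Lambda_1(p)|\le2^{25m}$.*

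*Proof.* By Proposition 2.1(b), the points of $\Lambda_1(p)$ are within geodesic distance $\pi$ of $p$. The open geodesic balls of radius $\eta/2$ around them are disjoint. Let $q$ be the center of one of least volume. All these balls lie in the geodesic ball of radius $7$ around $q$. Since the curvature is at least $-2$, the Bishop–Gromov inequality [7] gives
$$|\Lambda_1(p)|\le\frac{\int_0^7\sinh^{m-1}(\sqrt2t)\,dt}{\int_0^{\eta/2}\sinh^{m-1}(\sqrt2t)\,dt}\le m\Big(\frac{\sqrt2\sinh(7\sqrt2)}{\eta}\Big)^m\le m\,2^{24m}\le2^{25m}.\qquad\square$$

**Lemma 2.2** *Let $\omega_m$ be the volume of the unit $m$-ball. Then $\operatorname{vol}(M)\ge N\omega_m(\eta/8)^m$. If $\varepsilon<\eta/4$, then also $n\ge N\big(\eta/(8\varepsilon)\big)^m$.*

*Proof.* Fix $p\in L$ and put $t=\eta/4$. For a tangent vector $v$ at $p$ with $|v|\le t$, let $E(v)$ be the orthogonal projection of $\exp_p(v)-p$ to the tangent space. Proposition 2.1(c) gives $|E(v)-v|\le t^2/2\le t/2$. If $w$ is tangent and $|w|\le t/2$, the map $v\mapsto w+v-E(v)$ sends the ball of radius $t$ to itself, so it has a fixed point. Hence the projection of the closed geodesic ball of radius $t$ around $p$ contains an $m$-ball of radius $\eta/8$. These geodesic balls are disjoint, which proves the first claim.

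The projections of the sample points within geodesic distance $t+\varepsilon$ of $p$ are $\varepsilon$-dense in that $m$-ball. So there are at least $(\eta/(8\varepsilon))^m$ such points. If $t+\varepsilon<\eta/2$, different landmarks give disjoint sets of points. $\square$

### 2.2 Offsets and homology

The next lemma follows normal segments, as in [19, 2]. The difference is that we let the radius grow.

**Lemma 2.3** *If $x\in L^{0.903}$, the segment from $x$ to $\Pi(x)$ lies in $L^{0.99}$.*

*Proof.* We may assume $x\notin M$. Write $y=\Pi(x)$ and $x=y+tu$, where $u$ is a unit normal and $0<t<0.903$. Let $z=y+\lambda u$ with $0\le\lambda\le t$.

If $\lambda\le0.17$, choose $q\in L$ with $|q-y|<0.901$. Proposition 2.1(a) gives
$$|z-q|^2\le(1+\lambda)|q-y|^2+\lambda^2\le1.17\cdot0.901^2+0.17^2<0.99^2.$$

If $\lambda>0.17$, choose $p\in L$ with $|x-p|<0.903$. Write $p=y+au+w$ with $w\perp u$, so that $|w|<0.903$. If $a\le\lambda$, then $|z-p|\le|x-p|$ and we are done. Suppose $a>\lambda$. Proposition 2.1(a) gives $(1-a)^2+|w|^2\ge1$. We cannot have $a\ge1$, because then $|x-p|^2\ge(a-1)^2+|w|^2\ge1$. Therefore $a\le1-\sqrt{1-0.903^2}<0.571$, and
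$$|z-p|^2<0.903^2+0.401^2<0.99^2.\qquad\square$$

It follows that the image of $H_k(L^{0.901})\to H_k(L^{0.99})$ is isomorphic to $H_k(M)$. The nerves of these offsets are too large for our purpose. We will push the offsets into convex hulls of landmarks, using the following observation.

**Lemma 2.4** *If $\sigma\subset B(x,t)$ is finite and nonempty, every point of $\operatorname{conv}(\sigma\cup\{x\})$ is within distance $t$ of a point of $\sigma$.*

*Proof.* Take $x=0$. The point has the form $\lambda v$, where $0\le\lambda\le1$ and $v=\sum_{p\in\sigma}\mu_pp$ is a convex combination. Then
$$\sum_p\mu_p|\lambda v-p|^2=\sum_p\mu_p|p|^2-(2\lambda-\lambda^2)|v|^2\le t^2.\qquad\square$$

We also need two standard tools; see [4].

- *Nerve Theorem.* If a compact polyhedron is covered by finitely many subpolyhedra whose nonempty intersections are all contractible, it is homotopy equivalent to the nerve of the cover.
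- *Carrier Lemma.* Consider a finite CW complex in which the closure $\bar e$ of each cell is a subcomplex. Assign to each cell $e$ a nonempty contractible subspace $C(e)$ of a space $X$, with $C(e')\subseteq C(e)$ whenever $e'\subseteq\bar e$. Then there is a map to $X$ that sends each $\bar e$ into $C(e)$, and any two such maps are homotopic. Both statements follow by extending over one cell at a time.

## 3 Telescope complex

No manifold is involved in this section. Fix nonempty finite sets $Y\subseteq Y'\subset\mathbb R^d$ and a scale $s>0$. Put
$$s'=1281s,\qquad s''=1281s',\qquad D=\max_{y\in Y'}|Y'\cap B(y,s'')|.$$
We construct complexes $Z$ and $Z'$, with $O(D^3|Y'|)$ cells, that approximate the offsets of $Y$ at scale $s$ and of $Y'$ at scale $s'$.

### 3.1 Grids of varying dimension

A *grid cell* of $\mathbb R^j$ is a product $Q=I_1\times\dots\times I_j$, where each factor is $\{v\}$ or $[v,v+1]$ for an integer $v$. Its *dual box* is $Q^*=I_1^*\times\dots\times I_j^*$, where
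$$\{v\}^*=[v-\tfrac12,v+\tfrac12],\qquad[v,v+1]^*=\{v+\tfrac12\}.$$
For a nonempty convex polytope $W\subset\mathbb R^j$, let $\operatorname{Dig}(W)$ consist of the cells $Q$ with $Q^*\cap W\neq\emptyset$. Faces have larger dual boxes, so this is a cubical complex.

**Lemma 3.1** *The complex $\operatorname{Dig}(W)$ is contractible. If $W$ lies in a ball of radius $\sqrt j/2$, it has at most $11^j$ cells.*

*Proof.* Cover both $W$ and $\operatorname{Dig}(W)$ by their intersections with the cubes $v^*$, $v\in\mathbb Z^j$. A nonempty intersection of such cubes is a dual box $Q^*$. This box meets a closed grid cell $Q'$ exactly when $Q\subseteq Q'$, and then $Q^*\cap Q'$ is convex and contains the center of $Q$. So $Q^*\cap\operatorname{Dig}(W)$ is nonempty exactly when $Q^*\cap W$ is. In that case the first set is star-shaped and the second is convex. The two covers have the same nerve, and the Nerve Theorem gives $\operatorname{Dig}(W)\simeq W$.

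If $W\subseteq B(w,\sqrt j/2)$, the centers of the cells are distinct points of $(\frac12\mathbb Z)^j$ in $B(w,\sqrt j)$. The cubes of side $\frac12$ around them have disjoint interiors and lie in $B(w,\frac54\sqrt j)$. A ball of radius $\sqrt j$ has volume at most $(2\pi e)^{j/2}$. So there are at most $(\frac52\sqrt{2\pi e})^j\le11^j$ cells. $\square$

Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $F_j(x)=(\langle\gamma_1,x\rangle,\dots,\langle\gamma_j,x\rangle)$. Call the level $j$ *good at* $y\in Y'$ if
$$\frac{\sqrt j}{40}|u-v|\le|F_j(u)-F_j(v)|\le4\sqrt j\,|u-v|\quad\text{for all }u,v\in Y'\cap B(y,s'').\tag{2}$$
Let $K$ be the least integer with $24^K\ge4D^2|Y'|$. Let $\ell(y)$ be one more than the largest level in $\{1,\dots,K\}$ that is not good at $y$, with $\ell(y)=1$ if all are good. Thus every level from $\ell(y)$ to $K$ is good at $y$.

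**Lemma 3.2** *With probability at least $1/2$,*
$$\max_{y\in Y'}\ell(y)\le K\qquad\text{and}\qquad\sum_{y\in Y'}11^{\ell(y)}\le84D^2|Y'|.\tag{3}$$

*Proof.* For a unit vector $w$, the variable $|F_j(w)|^2$ is $\chi^2$ with $j$ degrees of freedom. The Chernoff bound $(c\,e^{(1-c^2)/2})^j$ applies to the event $|F_j(w)|\le c\sqrt j$ when $c<1$, and to the event $|F_j(w)|\ge c\sqrt j$ when $c>1$. It is less than $24^{-j}$ for both $c=1/40$ and $c=4$. There are at most $D^2/2$ pairs in (2), so level $j$ fails to be good at $y$ with probability at most $D^2\,24^{-j}$.

Taking $j=K$, the first condition in (3) fails with probability at most $1/4$. Moreover,
$$\mathbb E\,11^{\ell(y)}\le11+\sum_{j\ge1}11^{j+1}D^2\,24^{-j}=11+\tfrac{121}{13}D^2\le21D^2.$$
By Markov's inequality, the second condition fails with probability at most $1/4$. $\square$

From now on we fix vectors for which (3) holds. Everything that follows is deterministic.

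Let $T$ be the mapping telescope of $\mathbb R^1\leftarrow\mathbb R^2\leftarrow\dots\leftarrow\mathbb R^K$, where each arrow forgets the last coordinate. It consists of the levels $\mathbb R^j\times\{j\}$ and, for $j\ge2$, the cylinders $\mathbb R^j\times[j-1,j]$. The lower end of each cylinder is attached to level $j-1$ by the arrow. The cells of $T$ are $Q\times\{j\}$ and $Q\times(j-1,j)$, for grid cells $Q$ of $\mathbb R^j$.

**Definition 1** For a nonempty set $S\subseteq Y'$ and $t>0$, let $j^-$ and $j^+$ be the least and greatest values of $\ell$ on $S$. Put $W_j=F_j(\operatorname{conv}S)/(8t)$ and
$$T_t(S)=\bigcup_{j^-\le j\le j^+}\operatorname{Dig}(W_j)\times\{j\}\ \cup\bigcup_{j^-<j\le j^+}\operatorname{Dig}(W_j)\times(j-1,j).$$

Forgetting a coordinate commutes with taking dual boxes, so it maps $\operatorname{Dig}(W_j)$ into $\operatorname{Dig}(W_{j-1})$. Hence $T_t(S)$ is a finite subcomplex of $T$. It deformation retracts to its lowest level, so it is contractible by Lemma 3.1. Also, $T_t(S_1)\subseteq T_t(S_2)$ whenever $S_1\subseteq S_2$.

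### 3.2 Gluing and interleaving

Let $(V,t)$ be either $(Y,s)$ or $(Y',s')$. For $y\in V$ put $S_y=V\cap B(y,t)$.

**Lemma 3.3** *Let $y,y'\in V$.*

(a) *The complex $T_t(S_y)$ has at most $3\sum_{u\in S_y}11^{\ell(u)}$ cells.*

(b) *If $T_t(S_y)$ meets $T_t(S_{y'})$ and $|y-y'|\le1280t$, then $|y-y'|\le640t$.*

*Proof.* A level $j$ that occurs in $T_t(S_y)$ is good at some $u\in S_y$. Since $B(y,1280t)\subseteq B(u,s'')$, the inequalities (2) hold on $V\cap B(y,1280t)$. In particular,
$$F_j(\operatorname{conv}S_y)/(8t)\subseteq B\big(F_j(y)/(8t),\sqrt j/2\big).\tag{4}$$
By Lemma 3.1, the number of cells is at most $2\sum_{j\le j^+}11^j\le3\cdot11^{j^+}$. This proves (a).

In (b), the two subcomplexes share a vertex $v\times\{j\}$. The cube $v^*$ has diameter $\sqrt j$, and it meets the ball in (4) for both $y$ and $y'$. Thus $|F_j(y)-F_j(y')|\le16t\sqrt j$. The lower bound in (2) gives $|y-y'|\le640t$. $\square$

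**Definition 2** The *telescope complex* $Z(V,t)$ is obtained from the disjoint union of the complexes $T_t(S_y)$, $y\in V$, by identifying the two copies of $T_t(S_y)\cap T_t(S_{y'})$ whenever $|y-y'|\le640t$.

By Lemma 3.3(b), this identification is already transitive. So $Z(V,t)$ is a finite CW complex in which each $T_t(S_y)$ embeds as a subcomplex $Z_y$. The *owners* of a cell $e$,
$$o(e)=\{y\in V:e\subseteq Z_y\},$$
are pairwise within distance $640t$. Each point belongs to at most $D$ of the sets $S_y$. Lemma 3.3(a) and (3) therefore give
$$\text{number of cells of }Z(V,t)\ \le\ 252D^3|Y'|.\tag{5}$$

If $\emptyset\ne S\subseteq S_y$, let $Z[S]$ be the copy of $T_t(S)$ in $Z_y$. It does not depend on $y$, because any two choices of $y$ are within distance $2t$. It is contractible and increases with $S$.

**Lemma 3.4** *There are continuous maps $f:V^{t/2}\to Z(V,t)$ and $g:Z(V,t)\to\mathbb R^d$ such that*

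(a) *$f(x)\in Z[\sigma(x)]$, where $\sigma(x)=\{y\in V:|x-y|<t/2\}$;*

(b) *$g(Z_y)\subseteq B(y,640t)$ for all $y\in V$;*

(c) *$|g(f(x))-x|<1281t/2$ for all $x\in V^{t/2}$.*

*Proof.* The partition of unity proportional to $\max\{0,t/2-|x-y|\}$ maps $V^{t/2}$ to the nerve of its balls, and it sends $x$ into the simplex $\sigma(x)$. Each simplex $\sigma$ of this nerve lies in $S_y$ for every $y\in\sigma$. The Carrier Lemma gives a map from the nerve to $Z(V,t)$ that sends each $\sigma$ into $Z[\sigma]$. Let $f$ be the composition.

For $g$, use the carrier $e\mapsto\bigcap_{y\in o(e)}B(y,640t)$. This set is convex and contains $o(e)$. Passing to a face can only add owners, so the carrier is monotone. This gives (b).

Finally, if $y\in\sigma(x)$ then $f(x)\in Z_y$, and (c) follows from (b). $\square$

From now on, $Z,S_y,f,g$ refer to $(Y,s)$, and $Z',S'_y,f',g'$ refer to $(Y',s')$. The maps of Lemma 3.4 are used only in proofs. The algorithm uses the following explicit map.

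For an integer $v$, let $\theta(v)$ be the integer nearest to $v/1281$. Extend $\theta$ linearly between consecutive integers, and apply it to each coordinate of $\mathbb R^j$. It maps grid cells onto grid cells and commutes with forgetting coordinates. So it defines a cellular map $\theta:T\to T$.

Since $1281$ is odd, $\{v\}^*/1281\subseteq\{\theta(v)\}^*$. The dual box of a cell is the intersection of the dual boxes of its vertices. Hence $Q^*/1281\subseteq\theta(Q)^*$ for every $Q$, and therefore
$$\theta(T_s(S_y))\subseteq T_{s'}(S_y)\subseteq T_{s'}(S'_y).$$
These maps respect the identifications, because $640s\le640s'$. They define a cellular map
$$h:Z\to Z',\qquad h(Z_y)\subseteq Z'[S_y].$$
On cellular chains, $h$ sends a cell to its image if the dimension is preserved, and to zero otherwise.

**Lemma 3.5** *The map $h$ is homotopic to $f'\circ g$.*

*Proof.* The composition is defined because $640s<s'/2$. For a cell $e$ of $Z$, put $\tau(e)=\bigcap_{y\in o(e)}S'_y$. Owners are pairwise within $640s$, and $641s\le s'$, so $S_y\subseteq\tau(e)$ for every $y\in o(e)$. Thus $e\mapsto Z'[\tau(e)]$ is a well-defined, monotone, contractible carrier. For any $y\in o(e)$ we have $h(\bar e)\subseteq Z'[S_y]\subseteq Z'[\tau(e)]$.

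Now let $z\in\bar e$. By Lemma 3.4(b), a point of $Y'$ within $s'/2$ of $g(z)$ is within $s'/2+640s\le s'$ of every owner of $e$. So it belongs to $\tau(e)$. By Lemma 3.4(a), $f'(g(z))\in Z'[\tau(e)]$. The two maps have the same carrier and are therefore homotopic. $\square$

## 4 Algorithm

The telescope complex loses a large constant factor in scale, while Lemma 2.3 leaves little room. We therefore apply Section 3 at a very small scale, after adding points between the landmarks. The geodesic graph keeps the number of added points under control.

Put $s=10^{-9}$ and $J=144/s^2$. Then $s''<0.002$. A *$J$-average* of a set is the mean of $J$ of its points, with repetitions allowed. Define
$$Y=\bigcup_{p\in L}\{J\text{-averages of }\Lambda_1(p)\}\cap B(p,0.902),$$
$$Y'=\bigcup_{p\in L}\{J\text{-averages of }\Lambda_2(p)\}\cap B(p,0.992).$$
Clearly $L\subseteq Y\subseteq Y'$.

**Lemma 4.1** *Let $p\in L$. Every point of $\operatorname{conv}\Lambda_1(p)\cap B(p,0.901)$ is within $s/3$ of $Y$. Every point of $\operatorname{conv}\Lambda_2(p)\cap B(p,0.991)$ is within $s/3$ of $Y'$. Moreover, $|Y'|\le2^{O(m)}N$ and $D\le2^{O(m)}$, with absolute constants.*

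*Proof.* We use Maurey's argument [20]. Write the given point $z$ as a convex combination, and draw $J$ independent points according to its weights. All these points lie in $B(p,4)$, so the expected squared distance from their mean to $z$ is at most $16/J=(s/3)^2$. Some $J$-average is therefore within $s/3$ of $z$. It lies in the required ball because $s/3<0.001$.

Let $\Delta=2^{25m}$. By Lemma 2.1, each landmark contributes at most $\Delta^{2J}$ points to $Y'$. If two points of $Y'$ are within $s''$, the landmarks that contribute them are within $2\cdot0.992+s''<1.99$, so they are equal or adjacent. Hence $|Y'|\le\Delta^{2J}N$ and $D\le\Delta^{2J+1}$. $\square$

For $x\in L^t$, let $\nu_t(x)$ be the mean of the landmarks with weights proportional to $\max\{0,t-|x-p|\}$. This map is continuous, and $|\nu_t(x)-x|<t$. Write $\nu_-=\nu_{0.901}$ and $\nu_+=\nu_{0.99}$.

**Lemma 4.2**

(a) *We have $\nu_-(M)\subseteq Y^{s/2}$ and $\nu_+(L^{0.99})\subseteq(Y')^{s/2}$.*

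(b) *We have $g(Z)\subseteq L^{0.903}$, and $g$ is homotopic to $\nu_+\circ\Pi\circ g$ as a map into $(Y')^{s'/2}$.*

*Proof.* For $t\le0.99$ and $x\in L^t$, let $\sigma$ be the set of landmarks at distance less than $t$ from $x$. They are pairwise adjacent. By Lemma 2.4, $\nu_t(x)\in\operatorname{conv}\Lambda_1(p)\cap B(p,t)$ for some $p\in\sigma$. So (a) follows from Lemma 4.1.

For (b), let $x\in g(Z)$. There are $y\in Y$ and $p\in L$ with
$$|x-y|\le640s,\qquad y\in\operatorname{conv}\Lambda_1(p)\cap B(p,0.902).$$
In particular, $|x-p|<0.903$. We move $x$ in two stages, each of which depends continuously on $x$.

First, move $x$ along the segment to $\nu_+(x)$. A point $(1-\lambda)x+\lambda\nu_+(x)$ of this segment is within $640s$ of $z=(1-\lambda)y+\lambda\nu_+(x)$. Let $\sigma$ be the set of landmarks at distance less than $0.99$ from $x$. It contains $p$, so $\sigma\subseteq\Lambda_1(p)$ and $z\in\operatorname{conv}\Lambda_1(p)$. Also $\sigma\subset B(y,0.991)$, so Lemma 2.4 gives $q\in\sigma$ with $|z-q|\le0.991$. Since $\Lambda_1(p)\subseteq\Lambda_2(q)$, Lemma 4.1 puts $z$ within $s/3$ of $Y'$. The segment therefore stays within $640s+s/3<s'/2$ of $Y'$.

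Second, follow the path $\nu_+\big((1-\lambda)x+\lambda\Pi(x)\big)$ for $0\le\lambda\le1$. It is defined by Lemma 2.3, and it stays in $(Y')^{s/2}$ by (a). $\square$

The algorithm takes the sample, a scale $r$ and a coefficient field $\mathbb F$. It does not need to know $m$.

> **Cubetopo**$(P,r,\mathbb F)$
>
> 1. Rescale so that $r=0.9$. Choose $L$ greedily and build the geodesic graph.
> 2. Compute $Y$, $Y'$, $D$ and $K$.
> 3. Repeat until (3) holds: draw $\gamma_1,\dots,\gamma_K$ and compute the levels $\ell(y)$.
> 4. Build $Z=Z(Y,s)$, $Z'=Z(Y',s')$ and the chain map of $h$.
> 5. For every $k$, return the rank of $h_*:H_k(Z;\mathbb F)\to H_k(Z';\mathbb F)$.

We charge unit cost for real arithmetic, comparisons, rounding, drawing a Gaussian number, and operations in $\mathbb F$.

**Theorem 4.1** *There is an absolute constant $C\ge1$ with the following property. Let $P$ be an $\varepsilon$-sample, with $n$ points, of a smooth compact $m$-manifold $M\subset\mathbb R^d$ without boundary and with reach $\rho$. Let*
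$$\varepsilon\le r\le0.9\rho,$$
*and let $N\le n$ be the number of landmarks chosen by* Cubetopo$(P,r,\mathbb F)$. *Then:*

(i) *For every $k$ and every abelian group $G$, the image of $h_*:H_k(Z;G)\to H_k(Z';G)$ is isomorphic to $H_k(M;G)$. In particular, the output always consists of the Betti numbers of $M$ over $\mathbb F$.*

(ii) *The complexes $Z$ and $Z'$ together have at most $2^{Cm}N$ cells, counting all dimensions.*

(iii) *The expected number of operations is at most $2^{Cm}(dnN+N^3)$.*

*Proof.* (i) Put $\varphi=\Pi\circ g:Z\to M$ and $\psi=f'\circ\nu_+|_M:M\to Z'$. Lemmas 3.5 and 4.2 give
$$h\simeq f'\circ g\simeq f'\circ\nu_+\circ\Pi\circ g=\psi\circ\varphi.$$
It suffices to show that $\varphi_*$ is surjective and $\psi_*$ is injective.

Suppose a continuous map $a:M\to\mathbb R^d$ moves every point by less than $1$. Then $\Pi\circ a$ is homotopic to the identity, by projecting the segments from $x$ to $a(x)$.

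By Lemmas 4.2(a) and 3.4(c), the map $g\circ f\circ\nu_-$ is defined on $M$ and moves points by less than $0.901+s'/2<1$. So $\varphi\circ(f\circ\nu_-)\simeq\mathrm{id}_M$, and $\varphi_*$ is surjective.

The set $g'(Z')$ lies within $0.992+640s'<1$ of $L$, so $\Pi\circ g'$ is defined on all of $Z'$. The map $g'\circ\psi$ moves points by less than $0.99+s''/2<1$. So $(\Pi\circ g')\circ\psi\simeq\mathrm{id}_M$, and $\psi_*$ is injective.

(ii) This follows from (5) and Lemma 4.1.

(iii) Put $\Sigma=D^3|Y'|\le2^{O(m)}N$. Step 1 costs $O(dnN)$ and step 2 costs $2^{O(m)}dN^2$. By Lemma 3.2, step 3 takes at most two rounds in expectation. Since $K=O(1+\log\Sigma)$, each round costs $O(d\Sigma^2)$.

In step 4, each complex $\operatorname{Dig}(W_j)$ in $T_t(S_y)$ is connected and contains a vertex nearest to $F_j(y)/(8t)$. We list it by a search from that vertex, testing the $2j$ facets and cofacets of each cell found. A box $Q^*$ misses $W_j=\operatorname{conv}\{w_1,\dots,w_b\}$, where $b\le D$, exactly when there are $u,z\in\mathbb R^j$ with
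$$z_i\ge u_ic\ \text{ for each }i\text{ and each endpoint }c\text{ of }I_i^*,\qquad1+\sum_iz_i\le\langle u,w_l\rangle\ \text{ for all }l.$$
A linear program with $v$ variables and $q$ constraints can be solved in $O(v^22^vq)$ expected operations [18]. So the expected cost per listed cell is $O(j^34^j(D+j))=O(11^jD)$, which is $O(\Sigma)$ by (3). There are $O(\Sigma)$ cells before identification, so listing costs $O(\Sigma^2)$.

The identifications, the boundary matrices and the matrix of $h$ are found by comparing cells pairwise. The boundary operator is the usual one for cubes and mapping cylinders. These comparisons, and the Gaussian elimination in step 5, cost $O(\Sigma^3)$. Summing the costs and using $N\le n$ proves (iii). $\square$

We now compare with (1), in the original units. Topodata runs through subsamples $L_i\subseteq P$ and computes $\delta_i=\max_{p\in P}\min_{q\in L_i}|p-q|$. The same numbers can serve as scales for our algorithm.

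**Corollary 4.1** *Let $P$ be an $\varepsilon$-sample of $M$, and let $L_i\subseteq P$ be a tight $\varepsilon_i$-sample. The conclusions of Theorem 4.1 hold, with $N\le2^{25m}|L_i|$,*

- *for $r=2\delta_i$, whenever $\frac{14}9\varepsilon\le\varepsilon_i\le0.45\rho$;*
- *for $r=\delta_i$, whenever $\frac{49}{24}\varepsilon\le\varepsilon_i\le0.9\rho$.*

*Proof.* We refine the estimate of [12, Lemma 4.1]. Clearly $\delta_i\le\varepsilon_i$, so $r\le0.9\rho$. Choose $x\in M$ with $d_M(x,L_i)=\varepsilon_i$, and $w\in P$ with $d_M(x,w)\le\varepsilon$. Then $d_M(w,L_i)\ge\varepsilon_i-\varepsilon$. By Proposition 2.1(b) and $\sin t\ge t-t^3/6$,
$$\delta_i\ge2\rho\sin\frac{\varepsilon_i-\varepsilon}{2\rho}\ge\frac{24}{25}(\varepsilon_i-\varepsilon).$$
This gives $r\ge\varepsilon$ in both cases.

Every landmark is within $r$ of $L_i$. Landmarks within $r$ of the same point are pairwise adjacent, so Lemma 2.1 gives the bound on $N$. $\square$

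For denser samples, the dependence on $m$ disappears from the bounds.

**Corollary 4.2** *There is an absolute constant $c>0$ with the following property. If $\varepsilon\le cr$ and $r\le0.9\rho$, then $Z$ and $Z'$ together have at most $n$ cells, and all Betti numbers of $M$ are computed in $O(dn^2+n^3)$ expected operations. The implied constant is absolute.*

*Proof.* Take $c=2^{-C}/7200$. After rescaling, $\varepsilon\le2^{-C}\eta/8$. Lemma 2.2 gives $n\ge2^{Cm}N$. Substitute this in Theorem 4.1. $\square$

## 5 Discussions

**Complexity:** Dey and Li suggest looking for a small subcomplex of the geodesic complex. A volume argument limits what this can achieve.

**Proposition 5.1** *In the setting of Theorem 4.1, let $\mathcal K$ be a finite simplicial complex with vertices in $M$. Suppose each simplex lies in a Euclidean ball of radius $\alpha\le0.99\rho$. Map $\mathcal K$ to $M$ by extending linearly and applying $\Pi$. If $\mathcal K$ carries the fundamental class, meaning that this map is onto on $H_m(\cdot\,;\mathbb Z_2)$, then the number of $m$-simplices of $\mathcal K$ is at least*
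$$\Big(\frac{r\sqrt m}{2\cdot10^6\,\alpha}\Big)^mN.$$

*Proof.* Rescale so that $r=0.9$. By Lemma 2.4, the linear image lies within $0.99\rho$ of $M$, where $\Pi$ is $100$-Lipschitz. The $m$-skeleton must map onto $M$, because the fundamental class is not supported in the complement of a point. By Hadamard's inequality, each linear $m$-simplex has volume at most $(2\alpha)^m/m!$. So there are at least $m!\operatorname{vol}(M)/(200\alpha)^m$ of them.

Now use Lemma 2.2, $m!\ge(m/e)^m$ and $\omega_m\ge(2/\sqrt m)^m$. The count is at least $N\big(\eta\sqrt m/(800e\alpha)\big)^m$. Since $\eta=r/900$, the claim follows. $\square$

For $r=0.9\rho$, every such complex is larger than $Z$ and $Z'$ by a factor of at least $m^{m/2}2^{-O(m)}$. This holds for every manifold. It applies to all subcomplexes of geodesic, Rips and Čech complexes with parameter at most $0.99\rho$ that carry the fundamental class.

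The comparison is asymptotic in $m$. Our proof gives a constant $C$ above $10^{20}$, almost all of which comes from the number $J$ of points being averaged. It would be useful to find a practical version.

**Sampling:** For no algorithm can the constant $0.9$ be replaced by a number larger than $1$. To see this, let $F_a$ be the vertex set of a regular $a$-gon of side $2$, and let $C_a$ be its circumcircle. Let $S$ be a product of $m-1$ unit circles. The reach of a product is the least reach of its factors. So the $m$-manifolds
$$C_a\times F_{a+1}\times S\qquad\text{and}\qquad F_a\times C_{a+1}\times S$$
both have reach $1$. They have $a+1$ and $a$ components, respectively.

The geodesic sampling radius of $F_a$ in $C_a$ is $(\pi/a)/\sin(\pi/a)$, which tends to $1$. Given $\varepsilon>1$, take $a$ large and a sufficiently dense finite set $S_0\subseteq S$. Then $F_a\times F_{a+1}\times S_0$ is an $\varepsilon$-sample of both manifolds. We do not know whether complexes of size $2^{O(m)}n$ suffice for all constants below $1$.

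**Extensions:** Section 3 applies to any finite Euclidean point set. The manifold enters the proof of Theorem 4.1 only through the projection $\Pi$ and Lemmas 2.1 and 2.3, so an extension to noisy samples or to manifolds with boundary would start from versions of these. We have recovered homology as the image of a map. Whether one can compute a single complex of size $2^{O(m)}n$ that is homotopy equivalent to $M$ is not settled here.
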